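# What Do Nonlinear Transformers Learn in Context From Random Initialization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) show that a Transformer with softmax attention and a ReLU MLP can be trained to classify in context on unseen tasks. Their model starts with equal query and key matrices, so it prefers examples that resemble the query before training begins. This paper determines what is learned when these matrices are random. We solve the joint gradient flow of the query, key, value and MLP weights, for any fixed number of heads, as the number of patterns grows. After a plateau whose length we compute exactly, one head takes over and fits the training tasks with one of two algorithms. *Copying* returns the label of the examples that match the query, and it generalizes. *Elimination* negates the label of the opposite class. It has constant loss on unseen tasks and misclassifies every prompt whose examples all carry the correct answer. Under independent initialization each algorithm has limiting probability exactly 1/2, whatever the number of heads. The outcome can be read from the initial weights through the Laplacian of the graph of training tasks, and we find the critical query–key correlation that selects copying.

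## 1 Introduction

In in-context learning (ICL), a trained Transformer solves a new task from labeled examples in its prompt. Li et al. (2024) gave the first training analysis of ICL with both softmax attention and a ReLU MLP. Each of their tasks separates two of $M$ orthogonal patterns. They show that training on about $M$ tasks gives a small loss on all $M(M-1)$ of them, because the model attends to examples with the query's pattern and copies their label.

That analysis starts from $W_Q=W_K=\delta I$ on the features. The preference for matching examples is therefore present at initialization, and training amplifies it. In practice $W_Q$ and $W_K$ are drawn independently. This leaves a basic question:

*When the mechanism of ICL is not planted at initialization, does training find it?*

In this setting, training finds it half of the time. The other half of the runs reach the same training loss with a different algorithm, which memorizes which patterns were paired during training.

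### 1.1 Major Contributions of This Work

1. **A solution of the training dynamics from random initialization.** All four weight matrices of every head are trained together at one learning rate. We identify the winning head, the time at which ICL emerges, the attention matrix during the transition, and the final predictor on arbitrary bounded prompts.

2. **The exact probability of generalization.** It tends to $1/2$ under independent initialization, and neither more heads nor a wider MLP raises it. A vanishing query–key correlation moves it to any value in $(0,1)$, by an explicit law.

3. **An obstruction at all training times.** For one task set allowed by Li et al. (2024), SGD from independent initialization never beats chance on some out-of-domain tasks covered by their guarantee.

| Work | Softmax | Trained ReLU MLP | Several heads | Initial attention weights |
|---|---|---|---|---|
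| Zhang et al. (2024) | | | | structured |
| Huang et al. (2024) | ✓ | | | zero |
| Chen et al. (2024) | ✓ | | ✓ | structured |
| Li et al. (2024) | ✓ | ✓ | | identity |
| This work | ✓ | ✓ | ✓ | Gaussian |

*Table 1: Comparison with the closest training analyses of ICL.*

### 1.2 Related Work

**Training dynamics of ICL.** Besides the works in Table 1, Deng et al. (2026) study the out-of-distribution error of trained attention. Musat et al. (2026) construct a low-dimensional invariant manifold for inductive tasks and observe that initialization decides between competing circuits. They do not prove that random initializations are attracted to this manifold. Our main technical task is to justify a reduction of this kind from a random start.

**Signs of attention heads.** Singh et al. (2024) observed experimentally that two-label tasks sometimes produce an "anti-induction" head, which subtracts the wrong label. This is the closest precedent for elimination. He et al. (2025) explain why key–query and output–value weights take matching signs in regression. Lavie et al. (2026) find a sign symmetry in a Bayesian theory of linear attention. Trockman and Kolter (2023) and Boix-Adserà et al. (2024) show benefits of an identity component in attention. To our knowledge, no earlier result proves which algorithm a jointly trained softmax–ReLU Transformer selects, or with what probability.

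**Tools.** Hyperbolic solutions for linear networks go back to Saxe et al. (2014). Lyu et al. (2021) show that leaky ReLU networks can act linearly on symmetric data. We adapt the monotone normalized margin of Lyu and Li (2020), and use an equivariance argument in the style of Ng (2004).

## 2 Problem Formulation

### 2.1 Learning Model

A prompt $P$ has $l$ examples $(x_j,y_j)\in\mathbb R^{2M}\times\{\pm1\}$ and a query $x_{query}$ with label $z$. Example $j$ is embedded as $p_j=x_j+y_jq\in\mathbb R^{2M+1}$, where $q$ is the last basis vector. Head $h\in[H]$ has weights $W_Q^h,W_K^h\in\mathbb R^{m_a\times2M}$, a square matrix $W_V^h$, and $W_O^h\in\mathbb R^{m\times(2M+1)}$. Put

$$A^h=W_K^{h\top}W_Q^h,\qquad \pi^h_j=\operatorname{softmax}_j(x_j^\top A^hx_{query}),\qquad \bar p^h=\sum_j\pi_j^hp_j=\bar x^h+\bar y^hq .$$

The output is

$$F(P)=\frac1m\,a^\top\operatorname{ReLU}\Big(\sum_hW_O^hW_V^h\bar p^h\Big),\qquad a\in\{\pm1\}^m. \tag{1}$$

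For $H=1$ this is the model of Li et al. (2024), except that the label column of $W_K$, which they initialize at zero, is held at zero. See Remark 3.4.

### 2.2 Training Algorithm

As in Li et al. (2024), $W_V^h$ starts at $\delta I$, the entries of $W_O^h$ are $\mathcal N(0,1/m)$, and the signs $a_i$ are uniform and fixed. The entries of $W_Q^h$ and $W_K^h$ are $\mathcal N(0,\delta^2/m_a)$. Corresponding entries of these two matrices are jointly Gaussian with correlation $\rho$. All other draws are independent. Thus $\rho=0$ is independent initialization, while $\rho=1$ gives $A^h\approx\delta^2I$.

We train $W_Q,W_K,W_V,W_O$ by gradient flow on the population hinge loss $\mathbb E\max\{0,1-zF(P)\}$. The value of $\operatorname{ReLU}'(0)$ may be any measurable choice in $[0,1]$, and the results hold for every resulting solution. Let $T$ be the first time at which the loss is at most $\epsilon$.

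### 2.3 Generalization Evaluation

The *in-domain loss* is the expected hinge loss for a uniformly random task among all $M(M-1)$ tasks. Almost all of these are unseen. *Out-of-domain* tasks use new patterns that are linear combinations of the training patterns.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Training starts at a saddle with two exits.** The model can attend to matching examples and read their labels positively, or avoid them and read labels negatively. To first order these are equally good.

**P2. One head decides.** Growth accelerates so sharply that the first head to leave the saddle fits the data before the others have left.

**P3. Training loss does not reveal the outcome.** Both exits reach loss $\epsilon$ at asymptotically the same time, but only one generalizes.

### 3.2 The Modeling of Training Data and Tasks

The relevant patterns $\mu_1,\dots,\mu_M$ and irrelevant patterns $\nu_1,\dots,\nu_M$ are orthonormal. An input with pattern $c$ is $\mu_c+\kappa\nu_k$, with $k$ uniform in $[M]$ and $\kappa$ uniform in $[-\kappa_0,\kappa_0]$.

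Task $(a,b)$ labels pattern $a$ by $+1$ and pattern $b$ by $-1$. Each example independently has pattern $a$ or $b$, with probability $\alpha/2$ each. Otherwise it is a *distractor*, with a uniform pattern outside $\{a,b\}$ and an independent uniform label. The query independently has pattern $a$ or $b$ with equal probability.

**Condition 3.1.** The training task is a uniformly random oriented edge of a $d$-regular graph on $[M]$ whose girth tends to infinity.

Perfect matchings ($M$ tasks) and cycles ($2M$ tasks) are examples. Every pattern receives each label in $d$ tasks, so the task condition of Li et al. (2024) holds. Let $B$ be the adjacency matrix divided by $d$, let $L=I-B$, and let $J=\mathbf 1\mathbf 1^\top/M$. These act on the span of the $\mu_c$ and are extended by zero.

**Condition 3.2.** The numbers $d$, $H$, $\alpha,\epsilon\in(0,1)$, $\delta\in(0,1]$, $\kappa_0\in(0,1/2]$ and $\gamma\in\mathbb R$ are fixed. As $M\to\infty$,

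$$\log^3M\le l\le M^{o(1)},\qquad m_a\ge M^2,\qquad m_a^8\le m\le M^{O(1)},\qquad \rho=\gamma\sqrt{\frac{1+1/d}{Mm_a}} .$$

Both conditions are assumed except in Theorem 3.8. Statements hold with probability tending to one over the initialization, and $o(1)$ terms tend to zero in probability.

### 3.3 In-Domain and Out-of-Domain Generalization

Define, from the initial weights,

$$\xi_h=\frac{\sqrt{m_a}\,\operatorname{tr}(LA^h(0))}{\delta^2\|L\|_F},\qquad *=\arg\max_h|\xi_h|,\qquad \sigma=\operatorname{sign}\xi_* .$$

**Theorem 3.3 (Outcome of training).**

*(i) Training reaches loss $\epsilon$ at time*

$$T=\frac{2\sqrt m}{\lambda}\Big(\log\frac{\sqrt{32m_a}}{|\xi_*|}+o(1)\Big),\qquad \lambda=\alpha\delta^2\Big(1-\frac1l\Big)\sqrt{\frac{1+1/d}{2M}} .$$

*(ii) At time $T$, uniformly over prompts of any length with $\|x_j\|\le2$,*

$$F(P)=\sigma(1-\epsilon)\,\bar y^*+o(1). \tag{2}$$

*On training prompts, head $*$ puts expected attention $1-o(1)$ on the query's pattern if $\sigma=+1$ (copying), and on the other pattern of the task if $\sigma=-1$ (elimination).*

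*(iii) $\Pr(\sigma=+1)\to p_H(\gamma)$, the probability that the largest in absolute value of $H$ independent $\mathcal N(\gamma,1)$ variables is positive. In particular, $p_H(0)=1/2$ for every $H$, and $p_H(\gamma)\to1$ as $\gamma\to\infty$.*

The formula for $T$ does not involve $\epsilon$, so the loss drops abruptly. The critical correlation has order $(Mm_a)^{-1/2}$.

**Remark 3.4 (Keys that read labels).** Suppose neurons are drawn in pairs with equal feature weights, opposite label weights and opposite $a_i$. Flipping all labels is then a symmetry of both the data and the initial network. On any solution that respects this symmetry, the label column of $W_K$ stays zero without being frozen. Our results apply to these solutions, since each probabilistic estimate on the neurons holds for the two halves separately.

**Theorem 3.5 (In-domain generalization).** *Consider the model at time $T$.*

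*(i) If $\sigma=+1$, the in-domain loss is $\epsilon+o(1)$ and the classification error is $o(1)$.*

*(ii) If $\sigma=-1$, the in-domain loss is at least $(1-\alpha)/2-o(1)$, however small $\epsilon$ is. Moreover, every prompt whose examples all carry the query's true label is misclassified, with loss $2-\epsilon+o(1)$.*

Prompts of the last kind are what ideal nearest-neighbor retrieval produces. They satisfy the test-prompt assumption of Li et al. (2024).

**Theorem 3.6 (Out-of-domain generalization).** *Fix $\alpha',\epsilon'>0$. There are a time $T'<T$ and a scale $C_F>0$ with the following property. Draw a fixed number of orthonormal patterns uniformly from the span of the $\mu_c$. Consider any prompt whose inputs are such patterns plus vectors of norm at most one in the span of the $\nu_k$. Suppose the examples with the query's pattern have label $z$ and form a fraction in $[\alpha',1-\alpha']$ of the prompt. Then, at time $T'$, $F(P)/C_F$ is within $\epsilon'$ of*

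- *$z$, if $\sigma=+1$;*
- *minus the mean label of the examples that do not have the query's pattern, if $\sigma=-1$.*

**Remark 3.7.** Copying needs no condition on the coefficient sums of these random patterns. Elimination ignores the relevant examples. Its sign is still correct when the opposite class dominates the rest of the prompt, and it guesses when the rest are distractors. This is why the first bound in Theorem 3.5(ii) concerns the hinge loss.

The next result is not asymptotic and allows keys to read labels.

**Theorem 3.8 (An obstruction at all times).** *Let the task graph be a perfect matching and let $\rho=0$. Train by SGD with any widths, number of heads, batch sizes, step sizes and fixed number of steps. Fix a prompt that has a single example, or whose query has relevant part $(\mu_a+\mu_b)/\sqrt2$ for a matched pair $\{a,b\}$. Then $F(P)$ and $-F(P)$ have the same law. Hence $\Pr(zF(P)\le0)\ge1/2$, and the expected hinge loss is at least $1$.*

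These query patterns have coefficient sum $\sqrt2$, so they meet the out-of-domain condition of Li et al. (2024).

### 3.4 ICL With Magnitude-Based Model Pruning

**Corollary 3.9.** *At time $T$, $\|W_O^*W_V^*\|_F\asymp\sqrt m$, while this norm is $O(\sqrt M)$ for the other heads. Pruning all heads but the largest preserves (2). Outside a set of $o(m)$ neurons, one may further keep any two neurons with opposite $a_i$ and multiply the output by $m/2$, and (2) still holds.*

Pruning thus preserves whichever algorithm was learned.

## 4 The Mechanism of ICL by the Trained Transformer

Let $\omega=m^{-1/2}a^\top W_O^*W_V^*q$ be the gain with which the winning head reads labels. Its attention evolves on the clock $u=(2M\sqrt m)^{-1}\int|\omega|$, where the integral is over training time.

### 4.1 Self-Attention Learns a Function of the Task Graph

Let $X\in[-1,1]$ be the symmetric random variable whose $k$th moment is the $k$-step return probability of simple random walk on the $d$-regular tree. For real $\beta_1,\beta_2$, put

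$$A_==\delta^2\sinh(2\beta_1)\,\mathbb E\cosh(2\beta_2X),\qquad A_\sim=-\delta^2\cosh(2\beta_1)\,\mathbb E[X\sinh(2\beta_2X)].$$

Let $(\pi_+,\pi_-,\pi_0)$ be the probability vector proportional to $(\frac\alpha2e^{A_=},\frac\alpha2e^{A_\sim},1-\alpha)$, and let $\phi=\pi_+-\pi_-$. Define $\beta_1(u),\beta_2(u)$ by

$$\beta_1'=\sigma\pi_+(1-\phi),\qquad \beta_2'=\sigma\pi_-(1+\phi),\qquad \beta_1(0)=\beta_2(0)=0. \tag{3}$$

**Proposition 4.1.** *The clock reaches every fixed value before $T$. Uniformly for bounded $u$, in operator norm,*

$$A^*=\delta^2\sinh(2N)+o(1),\qquad N=\beta_1(I-J)-\beta_2(B-J).$$

*On the relevant patterns, the diagonal entries of $A^*$ are $A_=+o(1)$ and its edge entries are $A_\sim+o(1)$. As $u\to\infty$, $\sigma A_=\to\infty$, $\sigma A_\sim\to-\infty$, and $\sigma\phi$ increases from $0$ to $1$.*

An eliminating head therefore attends to the query's neighbors in the training graph.

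### 4.2 MLP Neurons Read the Label of One Head

**Proposition 4.2.** *From the end of the plateau (Lemma B.3) until $T$,*

$$F(P)=\frac{\omega}{2\sqrt m}\big(\bar y^*+o(1)\big),\qquad \operatorname{sign}\omega=\sigma,$$

*uniformly over prompts with $\|x_j\|\le2$. The other heads satisfy $\|A^h\|=o(1)$.*

## 5 Conclusion

In this model, the identity initialization selects the algorithm that generalizes. Without it, training chooses between copying and elimination with equal probability. A vanishing query–key correlation is enough to favor copying.

The main theorem concerns population gradient flow stopped at a fixed loss, with large polynomial widths that we have not optimized. It gives no sample complexity. Arbitrary task graphs, unbalanced prompts, and label-reading keys with unpaired neurons remain open.

## A Proof Sketch

Write $2\operatorname{ReLU}(Z)=Z+|Z|$. During the plateau, the contribution of $|Z|$ is odd in a neuron's random feature weights, and each weight affects few prompts. It therefore concentrates near zero, and each head follows the equation $S''=\sinh S\cosh S$. Solutions blow up in finite time, and the head with the largest $|\xi_h|$ blows up first. After that, the winner's label output determines the ReLU gates, and its attention follows (3). A monotone normalized margin keeps the attention accurate until $T$.

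## B Proofs of the Main Theorems

### B.1 Preliminaries

By rotation invariance, take the patterns to be coordinate vectors. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\langle\cdot\rangle$ for the average over neurons. From now on, $t$ is training time divided by $2\sqrt m$. The head index is dropped when it is clear.

**Equations of motion.** Let $O_i$ be $\sqrt m$ times row $i$ of $W_O$, and let $V=W_V$. Write $r_i=V^\top O_i=v_i+w_iq$, with $v_i\perp q$. For $r=(r^h)_h$, put $Z(r)=\sum_hr^h\cdot\bar p^h$. Then

$$F=\frac g{2\sqrt m},\qquad g=\big\langle a_i\big(Z(r_i)+|Z(r_i)|\big)\big\rangle .$$

While $|F|<1$ on training prompts, the loss is $1-\mathcal C/(2\sqrt m)$, where $\mathcal C=\mathbb E[zg]$. We study the flow of this linear loss on $[0,M]$, and verify in B.2 that $|F|<1$ until $T$.

The data have two symmetries.

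- **(S1)** Negating $z$ and all $y_j$ preserves the law of the prompt and does not change attention.
- **(S2)** Given the examples, $z$ is uniform.

Put $s(A)=\mathbb E[z\bar y]$, $\omega^h=\langle a_iw_i^h\rangle$ and $\psi(r,A)=\mathbb E[z|Z(r)|]$. By (S1), $\mathbb E[z\bar x]=0$. Hence

$$\mathcal C=\sum_h\omega^hs(A^h)+\langle a_i\psi(r_i,A)\rangle .$$

Let $\chi_i=\operatorname{sign}Z(r_i)$, with the chosen value in $[-1,1]$ at zero, and let $n_i^h=\mathbb E[z\chi_i\bar p^h]$. Let $G=[W_K\ W_Q]^\top[W_K\ W_Q]$, whose upper right block is $A$. Each head satisfies

$$\dot O_i=a_iV(sq+n_i),\qquad \dot V=\langle a_iO_i(sq+n_i)^\top\rangle,\qquad \dot G=\hat\Gamma G+G\hat\Gamma, \tag{4}$$

where $\hat\Gamma=\begin{pmatrix}0&\Gamma\\ \Gamma^\top&0\end{pmatrix}$ and

$$\Gamma=\nabla_A\mathcal C=\mathbb E\Big[z\sum_j\pi_j\,\big(\zeta\cdot(p_j-\bar p)\big)\,x_jx_{query}^\top\Big],\qquad \zeta=\langle a_i(1+\chi_i)r_i\rangle .$$

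**Elementary bounds.**

**(F1)** A given feature coordinate occurs among the examples with probability $O(l/M)$. So each feature coordinate of $n_i$ is $O(l/M)$. Also $\|n_i\|=O(1)$.

**(F2)** Suppose a scalar $Y$ satisfies $\mathbb E[|Y|\mid x_1]\le b$ and $\mathbb E[|Y|\mid x_{query}]\le b$. Bounding absolute row and column sums gives $\|\mathbb E[Yx_1x_{query}^\top]\|\lesssim b/M$. When $A$ and $A'$ have bounded entries, $\pi_j\asymp1/l$, and therefore

$$\|\Gamma\|\lesssim\frac{\langle\|r_i\|_{\max}\rangle}M,\qquad \|\nabla s(A)\|\lesssim\frac1M,\qquad \|\nabla s(A)-\nabla s(A')\|\lesssim\frac{\|A-A'\|_{\max}}M .$$

**(F3)** For task $(a,b)$, we have $\mathbb E[zx_{query}]=(\mu_a-\mu_b)/2$ and $\operatorname{Cov}(y_j,x_j)=\alpha(\mu_a-\mu_b)/2$. The average of $(\mu_a-\mu_b)(\mu_a-\mu_b)^\top$ over edges is $2L/M$. So, with $c_0=\alpha(1-1/l)/2$,

$$\nabla s(0)=\frac{c_0L}M,\qquad s(A)=s_0(A)+O(\|A\|_{\max}^2),\qquad s_0(A):=\frac{c_0\operatorname{tr}(LA)}M .$$

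Note that $L\succeq0$, $\operatorname{tr}L=M$, $\|L\|_F^2=M(1+1/d)$, and $\lambda^2=2\delta^4c_0^2(1+1/d)/M$.

**The initial event.** In an eigenbasis of $L$, $\xi_h$ is a normalized sum of $Mm_a$ independent products of Gaussians with weights in $[0,2]$. Its mean is $\gamma$ and its variance is $1+\rho^2$. The $\xi_h$ thus converge to independent $\mathcal N(\gamma,1)$ variables.

We may therefore assume that the $|\xi_h|$ lie in $[1/K,K]$ and differ by at least $1/K$, and let $K\to\infty$ at the end. Constants may depend on $K$.

Put $\iota=m_a^{-1/2}\le1/M$, and let a superscript $0$ denote initial values. Standard Gaussian concentration gives

$$\|A^0\|_{\max}\le\iota\log M,\qquad \|G^0-\delta^2I\|\lesssim M^{-1/2},\qquad \|O_i^0\|_{\max}\le\log M,$$

$$\|\langle O_i^0O_i^{0\top}\rangle\|\le4,\qquad |\langle a_i\rangle|+\|\langle a_iO_i^0\rangle\|\le\iota^3 .$$

Let $R=M^\eta$. We write $f\preceq f'$, or $f=\tilde O(f')$, if $|f|\le R^Cf'$ for a constant $C$ independent of $\eta$. Only finitely many such $C$ occur. Fix $\eta>0$ so small that each $R^C\le M^{1/100}$.

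**Key lemmas.** For each head, put $S=\int_0^ts$ and $\bar S=\int_0^t|s|$. Define $\Delta O_i$ and $\Delta V$ by

$$O_i=O_i^0+a_i\delta\sinh(S)\,q+\Delta O_i,\qquad V=\delta I+\delta(\cosh S-1)qq^\top+\Delta V .$$

With $n_i$ concatenated over heads, let

$$E=\iota^3+\int_0^t\langle\|n_i\|^2\rangle^{1/2},\qquad E_i=\int_0^t\|n_i\|,\qquad \theta=\iota+\sup_{[0,t]}\max_h\|A^h\|_{\max}.$$

**Lemma B.1 (Updates of $W_O$ and $W_V$).** *While $E\le1$, for each feature basis vector $e_k$,*

$$\|\Delta V\|_F+\langle\|\Delta O_i\|^2\rangle^{1/2}\lesssim e^{\bar S}E,\qquad \|\Delta O_i\|\lesssim e^{\bar S}(E+E_i),\qquad \|\Delta Ve_k\|\lesssim e^{\bar S}\,\frac{lt}M .$$

**Lemma B.2 (The ReLU term).** *Let $\mathcal D_i=\{r:\|v-v_i^0\|\le M^{-1/4},\ \|w\|_{\max}\le R^3\}$. For $r\in\mathcal D_i$ and $\|A\|_{\max}\le M^{-1/4}$, there are $C^3$ functions $\psi_i(r,A)$ whose gradients differ from those of $\psi$ used in (4) by less than any power of $M$. Simultaneously for all such $A$, with $\theta_A=\iota+\|A\|_{\max}$:*

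*(a) For all but $M^3$ neurons, and all $r\in\mathcal D_i$,*

$$\|\nabla_r\psi_i\|\preceq\theta_A/\sqrt M,\qquad \|\nabla_r\operatorname{tr}(L\nabla_{A^h}\psi_i)\|\preceq1/\sqrt M .$$

*(b) Moving from $r_i^0$ to $r\in\mathcal D_i$ changes $\nabla_w\psi_i$ by $\tilde O(\theta_A\|r-r_i^0\|)$, and changes $\nabla_{A^h}\psi_i$ by $\tilde O(\|r-r_i^0\|/M)$ in operator norm.*

*(c) All entries of $\langle\nabla_w\psi_i(r_i^0,A)\rangle$ and $\langle a_i\nabla_A\psi_i(r_i^0,A)\rangle$ are at most $\iota^3$ in absolute value.*

*(d) For every vector $y$ and every head, all but $M^2$ neurons satisfy $|O_i^0\cdot y|\le\|y\|\log M$.*

Call a neuron *exceptional at time $t$* if it violates (a) at $A(t)$, when (a) applies, or violates (d) for a column of some $\Delta V^h(t)$. There are $O(M^3)$ such neurons at each time. Call a neuron *steady* if it is exceptional for total time at most $\iota$ in $[0,M]$. Call it *typical at time $t$* if it is steady and not exceptional at $t$.

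By Markov's inequality, the non-typical fraction is $O(M^4/(m\iota))=O(\iota^{11})$. Lemma B.1 gives $\|r_i\|\lesssim Me^{2\bar S}$ for every neuron. Non-typical neurons thus contribute $O(\iota^4)$ to $E$ and $O(\iota^{10}e^{2\bar S})$ to $\langle\|r_i\|\rangle$. These terms are below all the errors that follow, and we omit them.

Put $\hat r_i=v_i^0+\cosh S\,(w_i^0+a_i\delta^2\sinh S)\,q$. Then

$$r_i-\hat r_i=V^\top\Delta O_i+\Delta V^\top(O_i^0+a_i\delta\sinh(S)q).$$

So, while $E\le1$, typical neurons satisfy

$$\|r_i-\hat r_i\|\lesssim e^{2\bar S}(E+E_i)+e^{\bar S}E\log M. \tag{5}$$

**Lemma B.3 (The plateau).** *There is a time $t_1$, with $\lambda t_1=\log(\sqrt{32m_a}/|\xi_*|)+o(1)$, at which:*

*(a) $\sigma S^*=\bar S^*=\log R$ and $\sigma s^*\asymp R/\sqrt M$. The other heads have $\bar S^h=O(1)$ and $|s^h|\lesssim M^{-1/2}$.*

*(b) $\theta\lesssim R/\sqrt M$, $u=o(1)$, and $\|G^h-\delta^2I\|=o(1)$. Steady neurons have $E+E_i\le M^{-1/3}$.*

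**Lemma B.4 (After the plateau).** *The quantity $e^{2\bar S^*}$ reaches $m$ at a time $t_2=t_1+o(\sqrt M)$. On $[t_1,t_2]$ we have $E=o(1)$, $\omega=(1+o(1))\sigma\delta^2e^{2\bar S^*}/4$, and $\bar S^h=O(1)$ for $h\ne*$. The formulas in Propositions 4.1 and 4.2 hold there. Moreover, $|\omega|=O(M)$ while $u$ is bounded, and $\sigma s^*=1-o(1)$ whenever $|\omega|\ge M^2$.*

### B.2 Proof of Theorem 3.3

Before $t_1$, Lemma B.1 gives $|g|\lesssim R^2$, so $F=o(1)$. After $t_1$, $|\omega|$ grows continuously to order $m$. While $|\omega|\le2\sqrt m$, Lemma B.4 gives

$$\sup_P|F|\le\frac{|\omega|}{2\sqrt m}+o(1),\qquad 1-\frac{\mathcal C}{2\sqrt m}=1-\frac{|\omega|}{2\sqrt m}+o(1).$$

The linear loss therefore first equals $\epsilon$ when $|\omega|/(2\sqrt m)=1-\epsilon+o(1)$. Until then $|F|<1$, so the linear and hinge flows agree. This proves (2). It also proves (i), since $\lambda(t_2-t_1)=o(1)$.

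Distractor labels have mean zero and do not affect attention. So $s^*$ is the expected attention on the query's pattern minus that on the task's other pattern. Now $\sigma s^*\to1$ gives the rest of (ii). Part (iii) follows from the limit law of the $\xi_h$. ∎

### B.3 Proof of Theorem 3.5

By (2), the in-domain loss is $1-\sigma(1-\epsilon)\mathbb E[z\bar y^*]+o(1)$, with the expectation over test prompts.

Condition on the query, and call its pattern $a$. The other pattern $c$ of the test task is uniform on $[M]\setminus\{a\}$. An example with pattern $c'$ has unnormalized attention weight $b_{c'}U_j$, where $b_{c'}=\exp(\mu_{c'}^\top A^*x_{query})$. The factors $U_j$ come from the irrelevant parts. They are i.i.d. and independent of the patterns.

(i) Replacing the task's other pattern by $c$ in a training prompt produces a test prompt, up to total variation $O(l/M)$. By Theorem 3.3(ii), the total weight of the distractors is negligible in probability relative to that of the $a$-examples.

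Fix $\epsilon'>0$. Let $\mathcal Q$ contain the $\lceil\epsilon'M\rceil$ patterns other than $a$ with the largest $b_{c'}$. With probability $1-o(1)$, at least $n=\lfloor\epsilon'(1-\alpha)l/2\rfloor$ distractors lie in $\mathcal Q$. Hence $\min_{\mathcal Q}b$ times a sum of $n$ independent copies of $U_j$ is also negligible.

The $c$-examples split into $O(1/\epsilon')$ groups of size at most $n$. Also $b_c\le\min_{\mathcal Q}b$ with probability at least $1-\epsilon'-o(1)$. Since $\epsilon'$ is arbitrary, the total weight of the $c$-examples is negligible in probability. Thus $z\bar y^*\to1$ in probability.

(ii) Take $\mathcal Q$ as above with $\epsilon'=1/2$. With probability $1/2-o(1)$, $c\notin\mathcal Q$. In that case the $(\alpha/2+o(1))l$ examples with pattern $c$ compete with $((1-\alpha)/2+o(1))l$ distractors whose factors $b$ are at least $b_c$. By exchangeability of the $U_j$, the expected attention on $c$ is then at most $\alpha+o(1)$.

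It follows that $-\mathbb E[z\bar y^*]\le(1+\alpha)/2+o(1)$, which gives the loss bound. If every example has label $z$, then $\bar y^*=z$, and (2) gives the last claim. ∎

### B.4 Proof of Theorem 3.6

Stop at a large fixed value of $u$, and put $C_F=|\omega|/(2\sqrt m)$. By Proposition 4.1, $\|A^*\|=O(1)$, and the blocks of $A^*$ that involve irrelevant patterns have norm $o(1)$. For uniformly random orthonormal $\mu',\mu''$, a second-moment bound gives

$$\mu'^\top A^*\mu'=A_=+o(1),\qquad \mu''^\top A^*\mu'=o(1).$$

So examples with the query's pattern have logit $A_=+o(1)$, and all others have logit $o(1)$. Since $\sigma A_=\to\infty$ as $u\to\infty$, Proposition 4.2 gives both claims. ∎

### B.5 Proof of Theorem 3.8

Let $\Pi$ swap $\mu_a$ and $\mu_b$ along every edge and fix all other coordinates. Keeping the examples and replacing $(x_{query},z)$ by $(\Pi x_{query},-z)$ preserves the training law.

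Map the weights $\Psi$ to $\Psi'$ by $W_Q^h\mapsto W_Q^h\Pi$ and $a\mapsto-a$. This map is orthogonal, and it preserves the initial law because $\rho=0$. The margin $zF$ of $\Psi'$ on a sample equals that of $\Psi$ on the transformed sample. So SGD commutes with the two transformations, and $\Psi$ and $\Psi'$ have the same law at every step.

For the stated prompts, applying $\Pi$ to the query does not change attention. Hence $F_{\Psi'}(P)=-F_\Psi(P)$. The loss bound follows from Jensen's inequality. ∎

### B.6 Proof of Corollary 3.9

We have $\|W_OW_V\|_F^2=\langle\|r_i\|^2\rangle$. By Lemmas B.1 and B.4, this is $O(M)$ for $h\ne*$. The same lemmas give $\langle\|r_i^*-a_i\omega q\|^2\rangle=o(\omega^2)$ at time $T$, where $|\omega|\asymp\sqrt m$. This proves the claims about heads.

By Markov's inequality, all but $o(m)$ neurons satisfy $r_i^*=a_i\omega q+o(|\omega|)$. The claim about two neurons follows from $\operatorname{ReLU}(y)-\operatorname{ReLU}(-y)=y$. ∎

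## C Proofs of Key Lemmas and Propositions

### C.1 Proof of Lemma B.1

By (4),

$$\Delta\dot O_i=a_i(s\,\Delta Vq+Vn_i),\qquad \Delta\dot V=s\langle a_i(O_i^0+\Delta O_i)\rangle q^\top+\langle a_iO_in_i^\top\rangle. \tag{6}$$

Let $\Delta=\iota^3+\|\Delta V\|_F+\langle\|\Delta O_i\|^2\rangle^{1/2}$. Both $\|V\|$ and $\|\langle O_iO_i^\top\rangle\|^{1/2}$ are $O(e^{\bar S}+\Delta)$. Hence

$$\dot\Delta\le|s|\Delta+C(e^{\bar S}+\Delta)\dot E .$$

Grönwall's inequality applied to $e^{-\bar S}\Delta$ gives the first bound. Integrating the first equation of (6) gives the second. For the third, use $\Delta\dot Ve_k=\langle a_iO_i\,(n_i\cdot e_k)\rangle$ and (F1). ∎

### C.2 Proof of Lemma B.2

Condition on all entries of the $O_i^0$ being at most $\log M$ in absolute value. They remain independent, symmetric and sub-Gaussian.

**Smoothing.** A *frame* consists of all the variables of a prompt except the coefficients $\kappa$. Call a frame *good for $i$* if at least three examples $j$ satisfy $|\sum_hv_i^{0,h}\cdot\nu_{k_j}|\ge\delta$. With high probability, for every $i$, a constant fraction of the $\nu_k$ satisfy this inequality. Frames that are not good then have probability $e^{-\Omega(l)}$, which is less than any power of $M$. Define

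$$\psi_i(r,A)=\mathbb E\big[z\,|Z(r)|\,\mathbf 1\{\text{the frame is good for }i\}\big].$$

Fix a good frame. On the stated domain,

$$\partial_{\kappa_j}Z=\frac1l\Big(\sum_hv_i^{0,h}\cdot\nu_{k_j}+O(R^3M^{-1/4})\Big).$$

So $|\partial_{\kappa_j}Z|\ge\delta/(2l)$ for three indices $j$. Let $\partial$ be a derivative in $(r,A)$ along a direction with entries in $[-1,1]$. For smooth $f$, put $f_j=f\,\partial Z/\partial_{\kappa_j}Z$. Smoothing the sign, integrating by parts in $\kappa_j$, and passing to the limit gives

$$\partial\!\int f\operatorname{sign}Z\,d\kappa=\int(\partial f-\partial_{\kappa_j}f_j)\operatorname{sign}Z\,d\kappa+\Big[\int f_j\operatorname{sign}Z\,d\kappa_{-j}\Big]_{\kappa_j=-\kappa_0}^{\kappa_j=\kappa_0}.$$

Each boundary term has the original form, with one fewer usable index. Start from $\partial\int|Z|=\int\partial Z\operatorname{sign}Z$ and apply the formula twice. The third index ensures continuity. All derivatives of $Z$ of bounded order are $O(R^3)$. Therefore $\mathbb E_\kappa|Z|$ is $C^3$, and its derivatives of order at most three in such directions are $\tilde O(1)$. It depends only on the coordinates that occur in the frame.

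**(b)** By (S2), $\psi_i(r,0)=0$ for all $r$. The bound on third derivatives then gives the first claim.

A frame contributes to entry $(k,k')$ of $\nabla_A\psi_i$ only if $k$ occurs in an example and $k'$ occurs in the query. The matrix of these probabilities has row and column sums $O(l/M)$. This gives the second claim.

**(a)** In $\nabla_r\psi_i$, subtract the value at $A=0$ frame by frame. Each frame then contributes $\tilde O(\theta_A)$. By (F1), each feature coordinate of the two gradients in (a) is $\tilde O(\theta_A/M)$ and $\tilde O(1/M)$, respectively. This bounds their feature parts.

For the label coordinates, fix $(w,A)$, set $v=v_i^0$, and view them as functions of $v_i^0$. They are odd by (S1), since goodness is unchanged under $v_i^0\mapsto-v_i^0$. So they have mean zero. Changing coordinate $k$ of $v_i^0$ in all heads affects only frames in which $k$ occurs. It changes the two quantities by $\tilde O(\theta_A/M)$ and $\tilde O(1/M)$.

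By McDiarmid's inequality, the claimed bounds fail with probability at most $e^{-R}$, even after a union bound over a grid of $w$ with mesh $1/M$. Neurons are independent, so more than $M^3$ of them fail with probability at most $(me^{-R})^{M^3}\le e^{-M^3}$. This allows a union bound over a $1/m$-net of the matrices $A$, which has size $e^{O(M^2\log M)}$.

The derivative bounds extend the estimates to all $w$ and $A$. Together with (F1), they also extend them to all $v$ in the domain.

**(c)** The summands are independent and $\tilde O(1)$. They have mean zero, by oddness in the first case and by the sign $a_i$ in the second. Hoeffding's inequality on the same net gives the bound $\tilde O(M/\sqrt m)\le\iota^3$.

**(d)** For a fixed unit vector $y$, $\Pr(|O_i^0\cdot y|>\frac12\log M)\le e^{-\Omega(\log^2M)}$. So more than $M^2$ neurons fail with probability at most $e^{-M^2}$. Take a union bound over a $1/M$-net of the sphere, and use $\|O_i^0\|\lesssim\sqrt M\log M$. ∎

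### C.3 Proof of Lemma B.3

In this proof, $\bar S$ denotes $\max_h\bar S^h$, and $\tau=\lambda t$. Let $t_1$ be the first time at which $e^{\bar S}=R$ or one of the following bounds becomes an equality:

$$\tau\le\log^2M,\qquad \bar S\le M^{1/10}\iota e^\tau,\qquad \theta\le M^{1/10}\Big(\iota+\frac{\bar S}{\sqrt M}\Big),\qquad E+\max_{i\text{ steady}}E_i\le M^{-1/3}. \tag{7}$$

We show that all four stay strict. Note that $t\preceq\sqrt M$ and $\theta\preceq M^{-2/5}$ on $[0,t_1]$.

**Step 1: size of the errors.** By (5), typical neurons lie in $\mathcal D_i$. Lemma B.2(a) gives $\|n_i\|\preceq\theta/\sqrt M$ for them. Hence $E+E_i\preceq\theta$ for steady neurons, which improves the fourth bound in (7). Also $\|r_i-r_i^0\|\preceq\bar S+\theta$ for typical neurons, and $|\omega^h|\preceq\bar S+\theta$.

Up to negligible terms, $\Gamma=\omega^h\nabla s+\langle a_i\nabla_A\psi_i(r_i,A)\rangle$. By (F2) and Lemma B.2(b,c),

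$$\|\Gamma\|\preceq\frac{\bar S+\theta}M,\qquad\text{and hence}\qquad \|G-G^0\|\preceq\frac{\bar S+\theta}{\sqrt M}.$$

It follows that $\theta\preceq\iota+\bar S/\sqrt M$, which improves the third bound. It also follows that $\|G-\delta^2I\|\preceq M^{-1/2}$ and $u=o(1)$.

**Step 2: the reduced equations.** Put $\mathfrak e=(\bar S+\iota)/\sqrt M$. Since $\iota\le1/M$, we have $\theta^2\preceq\mathfrak e/\sqrt M$ and $\theta(\bar S+\theta)\preceq\mathfrak e$.

Lemma B.2(a) and Lemma B.2(b,c) give two bounds on the mean label error. Together they yield

$$|q\cdot\langle n_i\rangle|\preceq\theta\min\{M^{-1/2},\bar S+\theta\}+\iota^3\preceq\mathfrak e/\sqrt M .$$

Let $b=\langle a_i(O_i^0+\Delta O_i)\rangle$. By (6), $\dot b=s\Delta Vq+V\langle n_i\rangle$. Since $\|b\|+\|\Delta V\|\preceq\theta$, integration gives $|q\cdot b|\preceq\bar S\theta+\theta^2+\mathfrak e\preceq\mathfrak e$. Therefore

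$$\omega^h=(\delta\sinh(S)q+b)\cdot(\delta\cosh(S)q+\Delta Vq)=\delta^2\sinh S\cosh S+\tilde O(\mathfrak e).$$

By (F2), (F3) and Lemma B.2(a,c),

$$\operatorname{tr}(L\Gamma)=c_0(1+1/d)\,\omega^h+\tilde O(\mathfrak e).$$

By (4) and Step 1, $\operatorname{tr}(L\dot A)=2\delta^2\operatorname{tr}(L\Gamma)+\tilde O(\mathfrak e)$. With $Y=s_0(A)/\lambda$, each head thus satisfies

$$\frac{dS}{d\tau}=Y+\tilde O(\mathfrak e),\qquad \frac{dY}{d\tau}=\sinh S\cosh S+\tilde O(\mathfrak e),\qquad S(0)=0,\quad Y(0)=Y_0=\frac{\iota\xi_h}{\sqrt2}. \tag{8}$$

**Step 3: solving (8).** Let $Y_\pm=Y\pm\sinh S$ and $\Theta=\int\cosh S\,d\tau\ge\tau$. Then

$$\frac{dY_\pm}{d\tau}=\pm\cosh(S)\,Y_\pm+\tilde O(\mathfrak e).$$

By (7), $\mathfrak e\le2M^{-2/5}\iota e^\tau$. Variation of constants gives

$$Y=Y_0\cosh\Theta+O(M^{-1/3}\iota e^\Theta),\qquad \sinh S=Y_0\sinh\Theta+O(M^{-1/3}\iota e^\Theta). \tag{9}$$

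In particular, $s^h$ always has the sign of $\xi_h$, so $\bar S^h=|S^h|$.

Put $\Lambda=|Y_0|e^\Theta/2$. By (9), $\cosh S=(1+O(M^{-1/3}))\sqrt{1+\Lambda^2}$. Integrating $d\tau=d\Lambda/(\Lambda\cosh S)$ gives

$$\tau=\log\frac4{|Y_0|}-\operatorname{arsinh}\frac1\Lambda+o(1). \tag{10}$$

Thus $\tau=O(\log M)$, which improves the first bound in (7). If $\Lambda\le1$, then (10) gives $|S|\lesssim\Lambda\asymp\iota e^\tau$. If $\Lambda>1$, then $\iota e^\tau\gtrsim1$, while $|S|\le\log R$. This improves the second bound.

Hence $e^{\bar S}=R$ at $t_1$, and some head has $\Lambda\asymp R$. Equation (10) holds for all heads at the same $\tau$, and the $|\xi_h|$ are separated. So this head is $*$, and the others have $\Lambda=O(1)$. Together with (8) and (9), this proves (a) and the formula for $t_1$.

It remains to sharpen the bound on $\theta$. By (5), typical neurons have $\|r_i\|_{\max}\lesssim e^{2|S|}+e^{|S|}\log M$. Also

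$$\int e^{|S|}d\tau\lesssim\Theta\lesssim\log M,\qquad \int e^{2|S|}d\tau\lesssim\Theta+\Lambda\lesssim R .$$

So (F2) gives $\int\|\Gamma\|\,dt\lesssim R/\sqrt M$, and hence $\theta\lesssim R/\sqrt M$. ∎

### C.4 Proof of Lemma B.4 and Propositions 4.1 and 4.2

Quantities without a head index now refer to head $*$. We work after $t_1$, while $e^{2\bar S}\le m$ and the following hold:

- $t-t_1\le\sqrt{M/R}$ and $\sigma s>0$;
- $E+E_i\le(\log M)^{-1/4}$ for steady neurons;
- $\bar S^h\le\bar S^h(t_1)+1$ and $\|A^h\|_{\max}\le1$ for $h\ne*$.

We show that each of these holds with room to spare.

**Step 1: the MLP.** Here $\sigma S=\bar S\ge\log R$. By (5), $\omega=(1+o(1))\sigma\delta^2e^{2\bar S}/4$. Typical neurons have $w_i=(1+o(1))a_i\omega$, and $\|r_i^h\|_{\max}\lesssim\log M$ for $h\ne*$.

Since $v_i\cdot e_k=\delta O_i\cdot e_k+O_i\cdot\Delta Ve_k$, Lemmas B.1 and B.2(d) also give, for typical neurons,

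$$\|v_i\|_{\max}\lesssim e^{\bar S}+e^{2\bar S}lt/M\lesssim|\omega|/R .$$

So these neurons have $\chi_i=a_i\sigma\operatorname{sign}\bar y$ outside the event $\mathcal W=\{|\bar y|\le C/R\}$. By (S1), $\mathbb E[z\operatorname{sign}(\bar y)\,\bar y^h]=0$. Therefore, for every head,

$$|q\cdot n_i^h|\le2\,\mathbb E\big[|\bar y^h|\mathbf 1_{\mathcal W}\big]. \tag{11}$$

By (F1), the feature parts of $n_i$ add only $O(l/\sqrt R)$ to $E$ and $E_i$.

Finally, expand $Z(r_i)=\sum_hO_i^h\cdot V^h\bar p^h$ using the first bound of Lemma B.1. For every prompt with bounded inputs, this gives $\langle(Z(r_i)-a_i\omega\bar y)^2\rangle=o(\omega^2)$. Since $\langle a_i\rangle=o(1)$, we obtain

$$g=\omega(\bar y+o(1)). \tag{12}$$

**Step 2: the other heads.** By (F2), $\|\Gamma^h\|\lesssim(\log M)/M$ for $h\ne*$. So $G^h$ changes by $O(\log M/\sqrt{MR})=o(M^{-1/2})$. Hence

$$|s^h|\lesssim M^{-1/2},\qquad \|A^h\|_{\max}\lesssim R/\sqrt M,\qquad \|A^h\|=o(1),$$

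and $\bar S^h$ grows by $O(R^{-1/2})$. This improves the assumptions on these heads. With (12), it gives Proposition 4.2.

**Step 3: the transition.** Restart the clock $u$ at $t_1$, which shifts it by $o(1)$. Then $du/dt=|\omega|/M$. Fix $U$ and consider $u\le U$. Constants in this step may depend on $U$.

We use the inequality of Erdős (1945): a sum of $n$ independent uniform signs with coefficients at least $b>0$ lies in a given open interval of length $2b$ with probability $O(n^{-1/2})$.

While $\|G\|$ is bounded, $\pi_j\asymp1/l\gg1/R$. Except with probability $e^{-\Omega(l)}$, there are $\Omega(l)$ distractors, and their labels do not affect attention. Therefore

$$\Pr(\mathcal W\mid x_1,x_{query})\lesssim l^{-1/2}. \tag{13}$$

By Step 1, $\|\zeta-\omega q\|_{\max}$ is $o(|\omega|)$ outside $\mathcal W$ and $O(|\omega|)$ on $\mathcal W$. By (F2), in operator norm,

$$\Gamma=\frac\omega M\big(M\nabla s(A)+o(1)\big). \tag{14}$$

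We compare $G$ with $G^\circ=\delta^2\exp(2\hat N)$, where $\hat N$ is formed from $N$ as in (4). Its upper right block is

$$A^\circ=\delta^2\sinh(2N)=\delta^2\sinh(2\beta_1I-2\beta_2B)-\delta^2\sinh(2\beta_1-2\beta_2)J .$$

By the girth condition, for each fixed $k$ and large $M$, $B^k$ has diagonal entries $\mathbb EX^k$ and edge entries $\mathbb EX^{k+1}$. So $A^\circ$ has diagonal entries $A_=+o(1)$ and edge entries $A_\sim+o(1)$. Its rows and columns have bounded norm, so distractor logits are $o(1)$ in probability. By the law of large numbers, the attention masses converge to $(\pi_+,\pi_-,\pi_0)$, and $z\bar y\to\phi$. These statements hold uniformly given $x_1$, and uniformly given $x_{query}$.

Now apply (F2) to $\nabla s=\mathbb E[l\pi_1z(y_1-\bar y)x_1x_{query}^\top]$. Split according to whether example 1 has the query's pattern, has the task's other pattern, or is a distractor. Since $\mathbb E\kappa=0$, we get

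$$M\nabla s(A^\circ)=\pi_+(1-\phi)I-\pi_-(1+\phi)B-\pi_0\phi J+o(1)=\sigma N'+o(1).$$

The last equality uses $\pi_0\phi=\pi_+(1-\phi)-\pi_-(1+\phi)$.

The matrices $N(u)$ commute. So, by (4) and (14), $G$ and $G^\circ$ satisfy the same equation in $u$, up to $o(1)$. By (F2), this equation is Lipschitz in operator norm on bounded sets, uniformly in $M$. Grönwall's inequality gives $\|G-G^\circ\|=o(1)$ on $[0,U]$. In particular, $\|G\|$ stays bounded and $s=\phi+o(1)$.

In (3), $\sigma\beta_1$ and $\sigma\beta_2$ increase strictly. They cannot both stay bounded, since their derivatives would then be bounded below. Hence $\sigma A_=$ increases to $\infty$, $\sigma A_\sim$ decreases to $-\infty$, and $\sigma\phi$ increases to $1$. This gives the formulas of Proposition 4.1.

It remains to check the working assumptions for $u\le U$. We have $\theta\lesssim R/\sqrt M+u$, and (14) gives

$$\sigma\frac{ds_0}{du}=2\delta^2c_0^2(1+1/d)+O(u)+o(1).$$

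Use (F3) when $u$ is below a small constant, and $s=\phi+o(1)$ otherwise. In both cases $\sigma s\asymp R/\sqrt M+u$, so $\theta\lesssim|s|$. Next,

$$\frac{d}{du}e^{2\bar S}=(8+o(1))\,\delta^{-2}M|s|, \tag{15}$$

so $e^{\bar S}\asymp R+\sqrt M\,u\asymp\sqrt M\,|s|$. Thus $d\bar S/dt\asymp e^{\bar S}/\sqrt M$, and this step lasts for time $O(\sqrt M/R)$. Throughout it, $|\omega|=O(M)$.

The unweighted mean of the labels is a multiple of $1/l$, and it is within $O(\theta)$ of every $\bar y^h$. Since $1/R\ll1/l$, on $\mathcal W$ this mean is either zero or $O(\theta)$. So $|\bar y^h|\lesssim\theta$ on $\mathcal W$. By (11) and (13), $|q\cdot n_i^h|\lesssim|s|/\sqrt l$. This adds $O(\log M/\sqrt l)=O((\log M)^{-1/2})$ to $E$ and $E_i$, as required.

**Step 4: growth of the margin.** Let $\mathcal N=\sum_h(\|V^h\|_F^2+\langle\|O_i^h\|^2\rangle)$. By (4), $\dot{\mathcal N}=4\mathcal C$.

The chain rule holds along the flow for any choice of $\chi_i$ at zero, because $\dot Z=0$ at almost every time at which $Z=0$. So $\dot{\mathcal C}$ is the squared speed of the flow, with the $O_i$ measured in the neuron average. By Cauchy–Schwarz, $\dot{\mathcal C}\ge4\mathcal C^2/\mathcal N$. Hence $\mathcal C/\mathcal N$ is nondecreasing.

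By (12), Lemma B.1, and the identity $\omega=\langle a_iO_i\rangle\cdot Vq$,

$$\mathcal C=|\omega|(\sigma s+o(1)),\qquad 2|\omega|\le\mathcal N\le(2+o(1))|\omega|+O(M).$$

For large $U$, (15) gives $|\omega|\gtrsim MU$ at $u=U$. The implied constants here do not depend on $U$. So at all later times,

$$\sigma s\ge\sigma\phi(U)-O(1/U)-o(1). \tag{16}$$

For large $U$ this is at least $1/2$. Then $e^{2\bar S}$ reaches $m$ within a further time $O(\log M)$. During this time, the right side of (11) is $O(1/R)$ for head $*$. For the other heads it is at most $2\mathbb E|\bar y^h|\lesssim l^{-1/2}$. These terms again add $O((\log M)^{-1/2})$ to $E$ and $E_i$.

All working assumptions are now improved, so they hold until $t_2$, and $t_2-t_1=o(\sqrt M)$. If $|\omega|\ge M^2$, then $u>U$ for large $M$. Since $U$ is arbitrary, (16) gives $\sigma s=1-o(1)$ at such times. Finally, every fixed value of $u$ is reached while $|\omega|=O(M)=o(\sqrt m)$, and hence before $T$. ∎
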